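# MONOTONE VARIATIONAL INCLUSIONS VERSUS CONVEX REGULARIZATION IN EXACT SIGNAL RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear measurements can be saved in exact signal recovery when a convex regularizer is replaced by a maximally monotone operator $A$ on $\mathbb R^n$, both being chosen before the measurement matrix is drawn. For Gaussian matrices, given $A$ and $\eta>0$, we find one convex function that recovers, from $\frac{3+\sqrt5}{2}m+O(\sqrt m)$ measurements, each signal $x$ that $A$ recovers from $m$ measurements with probability at least $1/2$, except possibly when $0<\operatorname{dist}(0,A(x))<\eta$. The factor $\frac{3+\sqrt5}{2}$ cannot be lowered to $1$. For random samples of orthonormal coordinates, no constant factor suffices. We give $n$ signals, each of which one monotone operator recovers from a single sample with probability at least $1/2$, whereas every convex regularizer needs at least $n/4$ samples to do the same.

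**Keywords.** Monotone variational inclusion problem; Maximally monotone operator; Convex regularization; Compressed sensing; Optimal transport.

## 1. INTRODUCTION

Let $A:\mathbb R^n\to2^{\mathbb R^n}$ be maximally monotone and let $f:\mathbb R^n\to\mathbb R^n$ be monotone. This paper concerns the use in signal recovery of the variational inclusion

$$0\in A(y)+f(y).\tag{1.1}$$

An unknown signal $x$ is observed through $b=\Phi x+\xi$, where $\Phi\in\mathbb R^{m\times n}$ and $\xi$ is noise. One takes $f(y)=\kappa^{-1}\Phi^T(\Phi y-b)$ with $\kappa>0$, and $A$ expresses what is known about $x$ beforehand. For exact data, the penalty is replaced by a constraint, which gives

$$\Phi y=\Phi x,\qquad A(y)\cap\operatorname{ran}\Phi^T\ne\emptyset.\tag{1.2}$$

If $A=\partial g$ for a convex function $g$, then (1.2) is the optimality condition of

$$\min\{g(y):\Phi y=\Phi x\}.\tag{1.3}$$

If $A$ is a normal cone $N_C$, then (1.1) is a variational inequality. It can be solved by the subgradient extragradient method of Censor, Gibali and Reich [6], or by its modification in [9]. Zhang and Chen [17] carried these methods over to a general $A$, assuming that $f$ is cocoercive and that $A$ and $f$ have a common zero.

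Under these assumptions the solution set is $A^{-1}(0)\cap f^{-1}(0)$ by [17, Lemma 2.3]. Hence $A$ could be replaced by the normal cone of the convex set $A^{-1}(0)$. The experiment in [17] lies outside the common zero assumption, but it is the LASSO, again a convex program. On the other hand, Pesquet, Repetti, Terris and Wiaux [15] proposed general maximally monotone operators as regularizers and suggested that they may be more efficient than convex functions.

The convex case has been studied in depth. The number of Gaussian measurements needed by a given $g$ is governed by its descent cones [1, 7, 10]. Traonmilin, Vaiter and Gribonval [16] studied the best choice of $g$ for sparse signals. Celentano and Montanari [5] proved asymptotic lower bounds for a broad class of symmetric convex penalties. These results do not cover operators that are not subdifferentials.

This leaves two questions. Without a common zero, can $A$ still be replaced by a convex regularizer? If not, how much can an inclusion gain over every convex program? We show that the answers depend on the measurements. Throughout, $A$ and $g$ are fixed before $\Phi$ is drawn, and $\varphi=(1+\sqrt5)/2$.

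- **Gaussian measurements (Theorem 3.1).** For every $A$ and $\eta>0$ there is one convex $g$ with the following property. If $A$ recovers $x$ exactly from $m$ measurements with probability at least $1/2$, and $\operatorname{dist}(0,A(x))\notin(0,\eta)$, then $g$ recovers $x$ stably from $\varphi^2m+O(\sqrt m)$ measurements. The constants depend only on the required confidence. No sparsity, symmetry or separability is assumed.
- **A loss is unavoidable (Theorem 4.1).** For certain sets of binary signals, a normal cone plus an affine map with skew-symmetric linear part needs fewer Gaussian measurements, by a fixed proportion, than every convex regularizer needs for its worst signal.
- **Sampled measurements (Theorem 3.2).** For the $n$ cyclic shifts of an exponential pulse, one monotone operator recovers each shift from $m$ random samples with probability at least $1-2^{-m}$. Every convex regularizer recovers some shift with probability at most $2m/n$.

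The main difficulty in Theorem 3.1 is that recovery depends on the cone generated by $A(x)$, whereas monotonicity involves the size of $A(x)$, which may vary without bound from signal to signal. We overcome it by a differential inequality for the Gaussian measures of dilated polyhedral cells. The use of transport maps to estimate measures follows McCann [14] and Cordero-Erausquin [8], and we rely on Caffarelli's contraction theorem [4].

Section 2 contains the definitions and auxiliary lemmas. Section 3 treats Gaussian and sampled measurements. Section 4 gives the example with binary signals.

## 2. PRELIMINARIES

We write $B$ for the closed unit ball, $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, $\chi$ for its density, and $Z$ for a random vector with law $\gamma$. A *Gaussian matrix* has independent $N(0,1)$ entries. For a nonempty closed convex set $C$, let $P_C$ be the metric projection, and put

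$$Q_C=I-P_C,\qquad C^\circ=\{u:\langle u,p\rangle\le0\text{ for all }p\in C\}.$$

Both $P_C$ and $Q_C$ are nonexpansive gradients of convex functions. The values and the zero set of a maximally monotone operator are closed and convex, and every monotone operator has a maximally monotone extension [2].

**Definition 2.1.** Let $x\in\mathbb R^n$ and $\Phi\in\mathbb R^{m\times n}$.

- An operator $A$ *recovers* $x$ from $\Phi$ if $x$ is the only solution of (1.2).
- A convex function $g:\mathbb R^n\to(-\infty,\infty]$ *recovers* $x$ from $\Phi$ if $g(x)<\infty$ and $x$ is the only solution of (1.3).

For finite $g$, recovery by $g$ and recovery by $\partial g$ are the same thing.

**Definition 2.2.** For a nonempty closed convex set $C$, put

$$d(C)^2=\mathbb E\|Q_CZ\|^2,\qquad r(C)^2=\max\{d(C)^2,\ \mathbb E\langle Q_CZ,Z\rangle\},$$

and set $d(\emptyset)=\infty$. For a closed convex cone $K\ne\{0\}$, let $S_K$ be the set of its unit vectors, and put $\omega(K)=\mathbb E\max_{u\in S_K}\langle Z,u\rangle$.

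**Lemma 2.1.** [3] *The following statements hold.*

(i) *If $V:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $\mathbb E\operatorname{tr}DV(Z)=\mathbb E\langle V(Z),Z\rangle$.*

(ii) *If $h:\mathbb R^n\to\mathbb R$ is 1-Lipschitz, then $\operatorname{Var}h(Z)\le1$, and $\mathbb P(h(Z)\le\mathbb Eh(Z)-t)\le e^{-t^2/2}$ for $t\ge0$.*

(iii) *If $E$ is closed and $\gamma(E)\ge1/2$, then $\mathbb E\operatorname{dist}(Z,E)^2\le1/2$.*

Part (i) is integration by parts, and (iii) follows from the Gaussian isoperimetric inequality.

We record three consequences of the definitions. A unit vector $u\in C^\circ$ satisfies $\langle Z,u\rangle\le\|Q_CZ\|$. Hence

$$\omega(C^\circ)\le d(C)\quad\text{if }C^\circ\ne\{0\}.\tag{2.1}$$

For a closed convex cone $N$, we have $Q_N=P_{N^\circ}$ and $r(N)=d(N)$. Since $\|Q_NZ\|$ is the positive part of $\max_{u\in S_{N^\circ}}\langle Z,u\rangle$, Lemma 2.1(ii) gives

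$$d(N)\le\omega(N^\circ)+1\quad\text{if }N^\circ\ne\{0\}.\tag{2.2}$$

Finally, $\mathbb E\langle Q_CZ,Z\rangle\ge0$ by Lemma 2.1(i). With $\beta=1/(4\sqrt n)$, the Cauchy–Schwarz inequality therefore gives

$$\mathbb E\|Q_CZ-Q_{C'}Z\|^2\le\beta^2\quad\Longrightarrow\quad|r(C)-r(C')|\le\tfrac12.\tag{2.3}$$

**Lemma 2.2.** [12] *Let $K\ne\{0\}$ be a closed convex cone and let $\Phi$ be an $m\times n$ Gaussian matrix. The functions*

$$X_K(\Phi)=\min_{u\in S_K}\|\Phi u\|,\qquad Y_K(\Phi)=\min_{\|v\|=1}\max_{u\in S_K}\langle\Phi u,v\rangle$$

*are 1-Lipschitz in the Frobenius norm, and*

$$\mathbb EX_K\ge\sqrt m-1-\omega(K),\qquad\mathbb EY_K\ge\omega(K)-\sqrt m.$$

These are Gordon's min-max inequality for $\Phi$ and for $\Phi^T$.

**Lemma 2.3.** [4, 14] *Let $K$ be closed and convex with $\gamma(K)>0$. There is a nonexpansive map $T:\mathbb R^n\to K$, the gradient of a convex function, such that $TZ$ has law $\gamma(\,\cdot\cap K)/\gamma(K)$. It satisfies*

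$$\chi(Tz)\det DT(z)=\gamma(K)\chi(z)\quad\text{for almost every }z.\tag{2.4}$$

**Lemma 2.4.** [13] *Let $\Theta_1,\dots,\Theta_k$ be closed subsets of the simplex $\{\theta\in\mathbb R^k_+:\sum_i\theta_i=1\}$. If every $\theta$ belongs to some $\Theta_i$ with $\theta_i>0$, then $\bigcap_i\Theta_i\ne\emptyset$.*

The next lemma is the usual dual certificate argument, written for monotone operators.

**Lemma 2.5.** *Let $A$ be monotone, and suppose that $\Phi^Tv+\delta B\subset A(x)$ for some $v$ and $\delta>0$. Then $A$ recovers $x$ from $\Phi$. Moreover, every solution of $0\in\kappa A(y)+\Phi^T(\Phi y-\Phi x-\xi)$ satisfies $\|y-x\|\le\|\xi-\kappa v\|^2/(4\kappa\delta)$.*

*Proof.* Let $\Phi^Tv'\in A(y)$ and $u=y-x$. Monotonicity gives $\delta\|u\|\le\langle v'-v,\Phi u\rangle$. If $\Phi u=0$, then $u=0$. In the noisy case we can take $\kappa v'=\xi-\Phi u$, and so

$$\kappa\delta\|u\|\le\langle\xi-\kappa v-\Phi u,\Phi u\rangle\le\tfrac14\|\xi-\kappa v\|^2.\qquad\square$$

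We also need to pass from the cone generated by a set to a single dilate of that set. For subdifferentials of norms, estimates of this kind appear in [1, 11].

**Lemma 2.6.** *Let $C$ be nonempty, closed and convex with $0\notin C$, and let $N$ be the closed cone generated by $C$. Then $\inf_{t>0}r(tC)\le d(N)+1$.*

*Proof.* First we prove the inequality with $d$ in place of $r$. By considering $C\cap\rho B$ and letting $\rho\to\infty$, we may assume that $C$ is compact. Then $N=\bigcup_{t\ge0}tC$. Let $t_0$ be a median of $\min\{t\ge0:P_NZ\in tC\}$. The sets

$$E^-=P_N^{-1}\Big(\bigcup_{0\le t\le t_0}tC\Big),\qquad E^+=P_N^{-1}\Big(\bigcup_{t\ge t_0}tC\Big)$$

are closed, cover $\mathbb R^n$, and have measure at least $1/2$. By convexity of $C$, the map $P_N$ sends $E^-\cap E^+$ into $t_0C$.

Put $\ell(z)=\max\{\operatorname{dist}(z,E^-),\operatorname{dist}(z,E^+)\}$. A segment joining the two sets meets their intersection. Hence some $z'\in E^-\cap E^+$ satisfies $\|z-z'\|\le\ell(z)$, and

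$$\operatorname{dist}(z,t_0C)\le\|z-P_Nz'\|\le\|Q_Nz\|+\ell(z).$$

Lemma 2.1(iii) gives $\mathbb E\ell(Z)^2\le1$. Thus $d(t_0C)\le d(N)+1$. If $t_0=0$, we use $d(tC)\to d(\{0\})$ as $t\downarrow0$.

Now let $C$ be general, and put $\psi(a)=d(e^aC)^2$. Differentiating $\operatorname{dist}(z,tC)^2=t^2\operatorname{dist}(z/t,C)^2$ gives

$$\mathbb E\langle Q_{e^aC}Z,Z\rangle=\psi(a)-\tfrac12\psi'(a).$$

The function $\psi$ is continuously differentiable and nonnegative on $\mathbb R$. By Ekeland's principle, it has a minimizing sequence along which $\psi'\to0$. Therefore $\inf_tr(tC)=\inf_td(tC)$. $\square$

## 3. RECOVERY THEOREMS AND THEIR PROOFS

### 3.1. Gaussian measurements

We begin with a lower bound for the growth of Gaussian measure under Minkowski addition. For a closed convex set $K$ with $\gamma(K)>0$, put

$$\Lambda(K)=\frac{d}{dt}\log\gamma(tK)\Big|_{t=1}=n-\frac1{\gamma(K)}\int_K\|p\|^2\,d\gamma(p).\tag{3.1}$$

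**Lemma 3.1.** *Let $K$ and $C$ be nonempty closed convex sets with $\gamma(K)>0$, and let $r=r(C)$. There is a number $w\ge d(K)$ such that*

$$\liminf_{t\downarrow0}\frac1t\log\frac{\gamma(K+tC)}{\gamma(K)}\ge\Lambda(K)+w^2-rw-r^2.\tag{3.2}$$

*Proof.* Take $T$ from Lemma 2.3, and write $P=P_C$, $Q=Q_C$, $W=Z-TZ$ and $w^2=\mathbb E\|W\|^2$. Since $TZ\in K$, we have $w\ge d(K)$.

The map $T_t=T+tP$ is Lipschitz and monotone, with values in $K+tC$. Its fibers are convex. By the area formula, almost every fiber is countable, and hence has at most one point. The area formula and (2.4) now give

$$\frac{\gamma(K+tC)}{\gamma(K)}\ge\mathbb E\left[\frac{\chi(T_tZ)}{\chi(TZ)}\cdot\frac{\det(DT+tDP)}{\det DT}\right],\tag{3.3}$$

where derivatives are evaluated at $Z$.

Almost surely $DT$ and $DP$ are symmetric, with $0\prec DT\preceq I$ and $0\preceq DP\preceq I$. Put $G=DP^{1/2}(2I-DT)DP^{1/2}$, so that $0\preceq G\preceq2I$. Since $DT^{-1}\succeq2I-DT$,

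$$\log\frac{\det(DT+tDP)}{\det DT}\ge\log\det(I+tG)\ge t\operatorname{tr}G-2nt^2.$$

Also,

$$\log\frac{\chi(T_tZ)}{\chi(TZ)}=-t\langle TZ,PZ\rangle-\frac{t^2}2\|PZ\|^2.$$

By Jensen's inequality in (3.3), the left side of (3.2) is at least $\mathbb E\operatorname{tr}G-\mathbb E\langle TZ,PZ\rangle$.

Next we estimate the trace:

$$\begin{aligned}\operatorname{tr}G&=\operatorname{tr}DP+\operatorname{tr}(I-DT)-\operatorname{tr}\big(DQ(I-DT)\big)\\&\ge\operatorname{tr}DP+\operatorname{tr}(I-DT)-\operatorname{tr}DQ.\end{aligned}$$

Applying Lemma 2.1(i) to each term, we obtain

$$\begin{aligned}\mathbb E\operatorname{tr}G-\mathbb E\langle TZ,PZ\rangle&\ge\mathbb E\langle PZ,W\rangle+\mathbb E\langle W,Z\rangle-\mathbb E\langle QZ,Z\rangle\\&=2\,\mathbb E\langle Z,W\rangle-\mathbb E\langle QZ,W\rangle-\mathbb E\langle QZ,Z\rangle\\&\ge2\,\mathbb E\langle Z,W\rangle-rw-r^2.\end{aligned}$$

Finally, (3.1) gives $2\,\mathbb E\langle Z,W\rangle=w^2+n-\mathbb E\|TZ\|^2=w^2+\Lambda(K)$. $\square$

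The next two lemmas use the following conditions.

**Condition (i)** $\Sigma\subset\mathbb R^n$ is nonempty. To each $x\in\Sigma$ are assigned a nonempty closed convex set $C_x$ and a number $\sigma(x)\ge1$.

**Condition (ii)** The operator $x\mapsto\sigma(x)C_x$ is monotone on $\Sigma$.

**Condition (iii)** $\bar r=\sup_{x\in\Sigma}r(C_x)<\infty$.

No upper bound on $\sigma$ is assumed. We put

$$L=4+5\bar r^2,\qquad S(x)=(L\sigma(x))^2,\qquad R(x)=\varphi\,r(C_x)+1.$$

For $x\in F\subset\Sigma$ and $h:F\to\mathbb R$, define

$$K_x^F(h)=\{p:\langle p,y-x\rangle\le h(y)-h(x)\text{ for all }y\in F\}.$$

**Lemma 3.2.** *Assume Conditions (i), (ii) and (iii), and let $F\subset\Sigma$ be finite and nonempty. There are $h:F\to\mathbb R$ and numbers $s(x)\in[1,S(x)]$ such that*

$$d\big(K_x^F(h)/s(x)\big)\le R(x)\quad\text{for all }x\in F.\tag{3.4}$$

*Proof.* Let $x_1,\dots,x_k$ be the distinct points of $F$, and write $C_i,\sigma_i,S_i,R_i$ for their data and $r_i=r(C_i)$. For $\theta$ in the simplex, define the polyhedra

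$$K_i(\theta)=\Big\{p:\theta_ie^{\langle p,x_i\rangle}=\max_j\theta_je^{\langle p,x_j\rangle}\Big\},$$

and let

$$\Theta_i=\{\theta:d(K_i(\theta)/s)\le R_i\text{ for some }s\in[1,S_i]\}.$$

The set-valued map $(\theta,s)\mapsto K_i(\theta)/s$ has a closed graph. So the distance from a fixed point to its value is lower semicontinuous, and $\Theta_i$ is closed by Fatou's lemma. If $\theta_i=0$, then $K_i(\theta)=\emptyset$ and $\theta\notin\Theta_i$.

We claim that the sets $\Theta_i$ cover the simplex. Suppose that $\theta$ belongs to none of them, and write $K_i=K_i(\theta)$. These cells cover $\mathbb R^n$, and

$$\langle p-p',x_i-x_j\rangle\ge0\quad\text{for }p\in K_i,\ p'\in K_j.\tag{3.5}$$

By Condition (ii), inequality (3.5) also holds for the sets $K_i/s+t\sigma_iC_i$, whenever $s>0$ and $t\ge0$. Any two of these sets are therefore separated by a hyperplane. In all sums below we keep only the indices with $\gamma(K_i)>0$. We obtain

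$$\sum_i\gamma(K_i/s+t\sigma_iC_i)\le1=\sum_i\gamma(K_i/s).$$

Since $\log a\le a-1$, it follows that

$$\sum_i\gamma(K_i/s)\log\frac{\gamma(K_i/s+t\sigma_iC_i)}{\gamma(K_i/s)}\le0.$$

Divide by $t$ and apply Lemma 3.1. There are numbers $w_i=w_i(s)\ge d(K_i/s)$ such that

$$\sum_i\sigma_i\gamma(K_i/s)\big(\Lambda(K_i/s)+\Delta_i\big)\le0,\qquad\Delta_i=w_i^2-r_iw_i-r_i^2.\tag{3.6}$$

Now put $M(s)=\sum_i\sigma_i\gamma(K_i/s)$. This is a smooth function with

$$1\le M(s)\le\max_i\sigma_i.\tag{3.7}$$

By (3.1), inequality (3.6) reads

$$sM'(s)\ge\sum_i\sigma_i\gamma(K_i/s)\Delta_i.\tag{3.8}$$

If $1\le s\le S_i$, then $w_i>\varphi r_i+1$ because $\theta\notin\Theta_i$. In this case

$$\Delta_i=(w_i-\varphi r_i)(w_i+r_i/\varphi)\ge1.$$

If $s>S_i$, then $\sigma_i<\sqrt s/L$, and we still have $\Delta_i\ge-\frac54r_i^2\ge1-L/4$. Substitution in (3.8) gives

$$sM'(s)\ge M(s)-\tfrac14\sqrt s\quad\text{for all }s\ge1.$$

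Thus $(M(s)/s)'\ge-\frac14s^{-3/2}$, and so $M(s)/s\ge M(1)-\frac12\ge\frac12$ for all $s\ge1$. This contradicts (3.7) and proves the claim.

By Lemma 2.4, some $\theta$ belongs to every $\Theta_i$. All its coordinates are positive. With $h(x_i)=-\log\theta_i$ we have $K_{x_i}^F(h)=K_i(\theta)$, which proves (3.4). $\square$

**Lemma 3.3.** *Assume Conditions (i), (ii) and (iii). There is a proper lower semicontinuous convex function $g$, finite on $\Sigma$, such that each $x\in\Sigma$ satisfies $d(\partial g(x)/s)\le R(x)$ for some $s>0$.*

*Proof.* If (3.4) holds, then $K_x^F(h)$ contains a point of norm at most $\ell(x)=S(x)(R(x)+\sqrt n)$. Fix $x_0\in\Sigma$, consider finite sets $F$ containing $x_0$, and normalize $h(x_0)=0$. The definition of $K_x^F(h)$ gives

$$|h(x)|\le c(x):=\max\{\ell(x),\ell(x_0)\}\,\|x-x_0\|\quad\text{for }x\in F.$$

This bound does not depend on $F$.

In the compact product $\prod_{x\in\Sigma}\big([-c(x),c(x)]\times[1,S(x)]\big)$, let $\Omega_F$ be the set of pairs $(h,s)$ that satisfy (3.4). It is nonempty by Lemma 3.2. It is closed by Fatou's lemma, since (3.4) involves only finitely many coordinates. Also $\Omega_{F'}\subset\Omega_F$ when $F\subset F'$. Hence some $(h,s)$ belongs to all the sets $\Omega_F$.

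Fix $x\in\Sigma$. Using a countable dense subset of the graph of $h$, we can write $K_x^\Sigma(h)$ as the intersection of a decreasing sequence of sets $K_x^F(h)$ with $F$ finite. Monotone convergence gives $d(K_x^\Sigma(h)/s(x))\le R(x)$. In particular, $K_x^\Sigma(h)\ne\emptyset$. Define

$$g(y)=\sup\{h(x)+\langle p,y-x\rangle:x\in\Sigma,\ p\in K_x^\Sigma(h)\}.$$

Then $g=h$ on $\Sigma$, and $K_x^\Sigma(h)\subset\partial g(x)$ for every $x\in\Sigma$. $\square$

**Theorem 3.1.** *Let $A$ be maximally monotone on $\mathbb R^n$ and let $\eta>0$. There is a proper lower semicontinuous convex function $g$, depending only on $A$ and $\eta$, with the following property.*

*Suppose that $\operatorname{dist}(0,A(x))\notin(0,\eta)$ and that $A$ recovers $x$ from an $m\times n$ Gaussian matrix with probability at least $1/2$. Let $t\ge0$, and let $m'$ be an integer with*

$$\nu:=\sqrt{m'}-\varphi\sqrt m-9-t>0.$$

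*Then $g(x)<\infty$, and with probability at least $1-e^{-t^2/2}$ an $m'\times n$ Gaussian matrix $\Phi'$ satisfies*

$$\|\Phi'(y-x)\|\ge\nu\|y-x\|\quad\text{whenever }g(y)\le g(x).\tag{3.9}$$

*On this event, $g$ recovers $x$ from $\Phi'$.*

*Proof.* Put $\Gamma=A^{-1}(0)$ and $\Sigma=\{x\in\operatorname{dom}A:\operatorname{dist}(0,A(x))\notin(0,\eta)\}$. We may assume that $\Sigma\ne\emptyset$. For $x\in\Gamma$, let $N_x=N_\Gamma(x)$. For $x\in\Sigma\setminus\Gamma$, let $N_x$ be the closed cone generated by $A(x)$. In both cases $d(N_x)\le\sqrt n$.

First, we construct $g$. For $x\in\Sigma\setminus\Gamma$, Lemma 2.6 gives $\sigma(x)>0$ with

$$r\big(A(x)/\sigma(x)\big)\le d(N_x)+\tfrac32.$$

All points of $A(x)/\sigma(x)$ have norm at least $\eta/\sigma(x)$. Hence $\sigma(x)\ge\sigma_0:=\eta/(2\sqrt n+2)$.

Put $\alpha=\beta\sigma_0$, with $\beta$ as in (2.3), and consider the monotone operator

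$$A'=A+\alpha\,\partial\operatorname{dist}(\cdot,\Gamma).$$

If $\Gamma=\emptyset$, take $A'=A$. For $x\in\Sigma\setminus\Gamma$, set $C_x=A'(x)/\sigma(x)$. This is a translate of $A(x)/\sigma(x)$ by a vector of norm at most $\beta$. Since $Q_{C+p}z=Q_C(z-p)$, implication (2.3) gives

$$r(C_x)\le d(N_x)+2.\tag{3.10}$$

For $x\in\Gamma$, fix $\rho>0$, independent of $x$, with $\mathbb E(\|Z\|-\rho)_+^2\le\beta^2$. Set $C_x=N_x\cap\rho B$ and $\sigma(x)=\alpha/\rho$. The subdifferential of the distance at $x$ is $N_x\cap B$, so $\sigma(x)C_x\subset A'(x)$. Moreover, $P_{C_x}=P_{\rho B}P_{N_x}$, whence $\|Q_{C_x}z-Q_{N_x}z\|\le(\|z\|-\rho)_+$. By (2.3), inequality (3.10) holds in this case too.

The numbers $\sigma(x)$ have a positive lower bound. After multiplying them all by one constant, we have Conditions (i), (ii) and (iii). Let $g$ be given by Lemma 3.3.

Second, we show that the recovery hypothesis implies

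$$d(N_x)\le\sqrt m+2.\tag{3.11}$$

This is clear if $N_x^\circ=\{0\}$, so assume otherwise. Let $A$ recover $x$ from $\Phi$.

If $x\notin\Gamma$, then $\Phi^Tv\in A(x)$ for some $v\ne0$. Thus $Y_{N_x^\circ}(\Phi)\le0$.

If $x\in\Gamma$, let $U$ be the convex cone generated by $\Gamma-x$. Its closure is $N_x^\circ$. Every point of $\Gamma\cap(x+\ker\Phi)$ solves (1.2), so $U\cap\ker\Phi=\{0\}$. Suppose that $\Phi U=\mathbb R^m$. For each $u\in U$ there is then $u'\in U$ with $\Phi(u+u')=0$, which forces $u'=-u$. So $U$ is a subspace of dimension $m$, and (3.11) holds because $d(N_x)=\sqrt m$. If instead $\Phi U\ne\mathbb R^m$, this convex cone lies in a closed half-space through the origin, and again $Y_{N_x^\circ}(\Phi)\le0$.

We may therefore assume that $\mathbb P(Y_{N_x^\circ}\le0)\ge1/2$. The variance of $Y_{N_x^\circ}$ is at most $1$, so Cantelli's inequality gives $\mathbb EY_{N_x^\circ}\le1$. By Lemma 2.2, $\omega(N_x^\circ)\le\sqrt m+1$. Now (2.2) proves (3.11).

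Finally, let $K=(\partial g(x))^\circ$. This cone contains $y-x$ whenever $g(y)\le g(x)$. If $K=\{0\}$, there is nothing to prove. Otherwise, (2.1), Lemma 3.3, (3.10) and (3.11) give

$$\omega(K)\le\varphi(\sqrt m+4)+1\le\varphi\sqrt m+8.$$

By Lemmas 2.2 and 2.1(ii), $X_K(\Phi')\ge\nu$ with probability at least $1-e^{-t^2/2}$. This is (3.9). $\square$

**Remark 3.1.** The excluded sets $\{x:0<\operatorname{dist}(0,A(x))<\eta\}$ decrease to the empty set as $\eta\downarrow0$. So one function $g$ serves any finite family of signals, whatever its size. For any probability distribution of signals, the excluded set can be given arbitrarily small probability. We do not know whether the exclusion can be removed altogether. The proof establishes the existence of $g$ and does not give an efficient way to evaluate it.

**Remark 3.2.** Suppose that (3.9) holds and $b=\Phi'x+\xi$ with $\|\xi\|\le\varepsilon$. Every minimizer of $g$ on $\{y:\|\Phi'y-b\|\le\varepsilon\}$ then lies within $2\varepsilon/\nu$ of $x$, although no stability was assumed of $A$.

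If $\xi=0$ and $C=\{g\le g(x)\}$, then $x$ is the only common zero of $N_C$ and the cocoercive map $y\mapsto\Phi'^T(\Phi'y-b)$. Thus, given the one number $g(x)$, the recovery problem satisfies the assumptions of [17].

### 3.2. Sampled measurements

Fix an orthonormal basis $(e_i)_{i\in\mathbb Z_n}$ of $\mathbb R^n$, where $n\ge3$. It may be the standard basis or a real Fourier basis, for example. A *sampling matrix* has $m$ rows drawn independently and uniformly from this basis.

Let $[i]\in\{0,\dots,n-1\}$ denote the residue of $i$ modulo $n$, and fix $0<\varrho<1$. We consider the exponential pulses with unknown onset $s$:

$$x_s=\sum_{i\in\mathbb Z_n}\varrho^{[i-s]}e_i,\qquad s\in\mathbb Z_n.$$

**Theorem 3.2.** *The following statements hold for $m\times n$ sampling matrices.*

(i) *There is a maximally monotone operator that, for every $m\ge1$, recovers each $x_s$ with probability at least $1-2^{-m}$.*

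(ii) *For every convex $g:\mathbb R^n\to(-\infty,\infty]$ and every integer $1\le\ell<n/2$, at least $\ell$ of the signals $x_s$ are recovered by $g$ with probability at most $2\ell m/n$.*

*Proof.* (i) Put

$$I_s=\{i:[i-s]\ge(n-1)/2\},\qquad a_{s,i}=-\varrho^{-[i-s]}e_i\quad(i\in I_s).$$

Then $|I_s|\ge n/2$. Let $s\ne t$, $i\in I_s$ and $j\in I_t$. Direct calculation gives

$$\langle a_{s,i}-a_{t,j},x_s-x_t\rangle=\varrho^{p}+\varrho^{q}-2,\tag{3.12}$$

where $p=[i-t]-[i-s]\ne0$ and $q=[j-s]-[j-t]$.

The integer $p+q$ is divisible by $n$, and $p+q\le2(n-1)-(n-1)<n$. Hence $p+q\le0$. The right side of (3.12) is therefore at least $\varrho^p+\varrho^{-p}-2>0$.

There are finitely many such inequalities. So, for small $\delta>0$, the operator

$$x_s\mapsto\bigcup_{i\in I_s}(a_{s,i}+\delta B)$$

is monotone. Let $A$ be a maximally monotone extension. With probability at least $1-2^{-m}$, some sampled index $i$ lies in $I_s$. Then $a_{s,i}\in\operatorname{ran}\Phi^T$, and Lemma 2.5 applies.

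(ii) Put $J_s=\{s-\ell,\dots,s+\ell-1\}$. If no sampled index lies in $J_s$, then

$$\Phi x_{s+j}=\varrho^{-j}\Phi x_s\quad\text{for }|j|\le\ell.$$

For $1\le j,j'\le\ell$, some convex combination $y$ of $x_{s-j'}$ and $x_{s+j}$ then satisfies $\Phi y=\Phi x_s$. It differs from $x_s$, because $\langle y,e_s\rangle<1=\langle x_s,e_s\rangle$.

Call $s$ *regular* if $g$ recovers $x_s$ from some sample that avoids $J_s$. By the preceding paragraph, a regular $s$ satisfies

$$g(x_s)<\max\{g(x_{s-j'}),g(x_{s+j})\}\quad\text{for all }1\le j,j'\le\ell.\tag{3.13}$$

If regular indices exist, choose one with the largest value of $g(x_s)$. By (3.13), either none of $s+1,\dots,s+\ell$ is regular or none of $s-1,\dots,s-\ell$ is regular.

In all cases, at least $\ell$ indices are not regular. For such an index $s$, recovery requires a sample in $J_s$, which has probability at most $2\ell m/n$. $\square$

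**Remark 3.3.** To recover each pulse with probability at least $1/2$, the inclusion needs one sample. By (ii) with $\ell=1$, every convex regularizer needs at least $n/4$.

There is also a gap on average. If $s$ is uniform and $m\le n/4$, the choice $\ell=\lfloor n/(4m)\rfloor$ shows that every convex regularizer fails with probability at least $1/(16m)$. The inclusion fails with probability at most $2^{-m}$.

## 4. THE EXAMPLE

We now show that the factor $\varphi^2$ in Theorem 3.1 cannot be replaced by $1$. For a standard normal variable $\zeta$, put

$$\mu(t)=\mathbb E(\zeta+t)_+,\qquad\tau(t)=\mathbb E(\zeta+t)_+^2.$$

Then $\tau'=2\mu$, and $\mu$ is positive and strictly convex.

**Example 4.1.** Let $V=\{-1,1\}^2$. For small $\delta>0$, define a positive probability vector on $V$ by

$$\pi(q)=\frac{\mu(-q_1)}{2\mu(1)+2\mu(-1)}+\delta q_1q_2.$$

Choose integers $k_q\ge0$ with sum $k$ and $|k_q-k\pi(q)|\le1$. Let $\Sigma_k\subset\mathbb R^{2k}$ consist of all $x=(x^1,\dots,x^k)\in V^k$ in which each $q$ occurs $k_q$ times.

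Let $A_k^\varepsilon$ act on each block $y\in\mathbb R^2$ by

$$y\mapsto N_{[-1,1]^2}(y)+(1+\varepsilon y_2,\,-\varepsilon y_1).$$

This operator is maximally monotone, since its linear part is skew-symmetric.

**Theorem 4.1.** *There are $\delta>0$, $\varepsilon\in\mathbb R$ and $0<c_1<c_2$ such that the following hold as $k\to\infty$.*

(i) *The operator $A_k^\varepsilon$ recovers each $x\in\Sigma_k$ from $\lceil c_1k\rceil$ Gaussian measurements with probability $1-o(1)$, uniformly in $x$.*

(ii) *For every convex $g$ on $\mathbb R^{2k}$, some $x\in\Sigma_k$ is recovered by $g$ from $\lfloor c_2k\rfloor$ Gaussian measurements with probability $o(1)$, uniformly in $g$.*

*Proof.* At a block $q\in V$, the value of the operator is the quadrant

$$\{p:q_1p_1\ge q_1+\varepsilon q_1q_2,\ \ q_2p_2\ge-\varepsilon q_1q_2\}.$$

Hence $d(A_k^\varepsilon(x))^2=k\Psi(\varepsilon)+O(1)$ on $\Sigma_k$, where

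$$\Psi(\varepsilon)=\sum_{q\in V}\pi(q)\big(\tau(q_1+\varepsilon q_1q_2)+\tau(-\varepsilon q_1q_2)\big).$$

We have

$$\Psi'(0)=4\delta\big(\mu(1)+\mu(-1)-2\mu(0)\big)>0.$$

The number $\delta$ will be fixed below, independently of $\varepsilon$. We then choose $\varepsilon<0$ and $c_1,c_2$ with $\Psi(\varepsilon)<c_1<c_2<\Psi(0)$.

(i) By (2.1) and Lemmas 2.1 and 2.2, with probability $1-o(1)$ the kernel of $\Phi$ meets $A_k^\varepsilon(x)^\circ$ only at $0$. In that case $\operatorname{ran}\Phi^T$ meets the interior of $A_k^\varepsilon(x)$, since otherwise the normal of a separating hyperplane would lie in both sets. Lemma 2.5 gives recovery.

(ii) Let $x$ maximize $g$ on $\Sigma_k$, and let $K$ be the convex cone generated by $\Sigma_k-x$. It is closed, and it contains no line because $x$ is a vertex of the cube.

If $Y_K(\Phi)>0$, then $0\in\operatorname{conv}(\Phi S_K)$, and so $\Phi u=0$ for some nonzero $u\in K$. For small $t>0$ we have $x+tu\in\operatorname{conv}\Sigma_k$ and $g(x+tu)\le g(x)$, so recovery fails. By Lemmas 2.1 and 2.2, it therefore suffices to prove

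$$\omega(K)\ge(1-o(1))\sqrt{k\Psi(0)}.\tag{4.1}$$

By symmetry, $\omega(K)$ is the same for all $x\in\Sigma_k$.

First, we describe some elements of $K$. A *flow* assigns amounts $\lambda_j(q)\ge0$ that block $j$ sends from $x^j$ to $q\in V$. Its *displacement* is the vector with blocks $\sum_q\lambda_j(q)(q-x^j)$. If the net outflow is zero at each of the four points of $V$, the flow is a nonnegative combination of simple cycles. Each cycle permutes some blocks of $x$, so the displacement belongs to $K$.

Second, let $W=Q_{A_k^0(x)}Z$. At a block with $x^j=q$,

$$W^j=-(a_jq_1,\ b_jq_2),\qquad a_j=(q_1-q_1Z_1^j)_+,\qquad b_j=(-q_2Z_2^j)_+.$$

Here $\mathbb Ea_j=\mu(q_1)$ and $\mathbb Eb_j=\mu(0)$. We have $\langle Z,W\rangle=\|W\|^2+\sum_jW_1^j$ and $\sum_q\pi(q)q_1\mu(q_1)=0$. The law of large numbers gives

$$\|W\|^2/k\to\Psi(0),\qquad\langle Z,W\rangle/k\to\Psi(0)\quad\text{in probability}.\tag{4.2}$$

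Third, we show that $W$ is close to $K$. Let block $j$ send $a_j$ to $(-q_1,q_2)$ and $b_j$ to $(q_1,-q_2)$. This flow has displacement $2W$. Its expected net outflow at $q$ is

$$k\delta c\,q_1q_2+O(1),\qquad c=\mu(1)+\mu(-1)+2\mu(0).$$

In each block with $x^j=(1,1)$, remove $\vartheta\min\{a_j,b_j\}$ from both amounts, and send $\vartheta\min\{a_j,b_j\}$ to $(-1,-1)$. The displacement is unchanged, while the net outflow at each $q$ changes by $-q_1q_2\vartheta\min\{a_j,b_j\}$. Take

$$\vartheta=\frac{\delta c}{\pi(1,1)\,\mathbb E\min\{a_j,b_j\}},$$

where the expectation refers to such a block. Fix $\delta$ so small that $\vartheta\le1$.

The expected net outflows are now $O(1)$, so the actual ones are $O(\sqrt k)$ in probability. Cancel them by an additional flow of that total size, divided equally among the blocks of each type. Each type has order $k$ blocks, so the displacement of this additional flow has norm $O(1)$ in probability.

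We obtain $W'\in K$ with $\|W'-W\|=O(1)$ in probability. By (4.2),

$$\max_{u\in S_K}\langle Z,u\rangle\ge\frac{\langle Z,W'\rangle}{\|W'\|}=(1+o(1))\sqrt{k\Psi(0)}\quad\text{in probability}.$$

The left side has variance at most $1$, so (4.1) follows. $\square$

Thus, for finite signal sets and Gaussian measurements, the largest asymptotic factor that a monotone inclusion can save over the best convex regularizer lies in $\big(1,\frac{3+\sqrt5}{2}\big]$. We have not determined its exact value.
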